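\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\prf}{\par\smallskip\noindent\textbf{Proof}.\ }
\newcommand{\eop}{\ //\par\medskip}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sZ}{\mathsf{Z}}

\begin{document}

\begin{frontmatter}

\title{Characterizing Assumption of Rationality by Game-Independent
Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu (2018) characterizes common assumption of rationality in 2-person games,
that is, iterated admissibility, by four conditions on lexicographic beliefs
under incomplete information. We show that common belief in rationality
suffices once beliefs about payoffs are suitably fixed, and that they can be
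fixed without knowing the game. For every finite $n$-person game form we
construct a sequence of finite common-prior models of vanishing payoff
uncertainty. For each game of that form and all sufficiently late models, the
choices of the most likely type under common belief in rationality, with
correlated conjectures allowed, are exactly the iteratively admissible ones.
Ordinary probabilities suffice. For a fixed game form, a model whose size is
polynomial in $H$ serves all games with integer payoffs bounded by $H$. Already
for $2\times4$ games, no single finite model of this kind serves all games.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Common assumption of rationality is the epistemic condition behind iterated
admissibility, the repeated removal of all weakly dominated choices
\citep{bfk08,p12}. A player who assumes her opponent's rationality takes all of
his choices into account. She gives priority, however, to the good ones, which
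are those he could make if he were cautious and rational.

Such a player must allow for irrational choices, and so caution conflicts with
belief in rationality \citep{s92}. Building on \citet{pr17}, \citet{l18} removes
the conflict by attributing bad choices to different utility functions. Her
Theorem 3.1 (see also \citealp{l21}) concerns a 2-person game with utilities
$u$. It states that a choice is possible under common assumption of rationality
if and only if it is optimal for a type with the original utility function who
expresses common full belief in four conditions: caution, rationality, that
every good choice is supported, and prior belief in $u$. The last two conditions
carry most of the weight. They are defined by a recursion that follows the
elimination procedure, and the support condition asks the player to find out
which choices are good at each stage, in any model whatever, and to make room
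for them in her belief.

In this paper we keep only rationality. In place of the other three conditions
we fix the players' beliefs about one another's payoff perturbations by a
\emph{frame}. A frame is a finite Harsanyi type space that says, for each type,
whether he cares about $u$ and what bonus he gets from each of his own choices.
It does not restrict beliefs about choices, and it does not contain $u$. For
each $n$-person game form we construct frames $\cF_2,\cF_3,\dots$ with common
priors. In $\cF_N$ one profile of types with unperturbed utilities has
probability at least $1-1/N$. Theorem 3.1 shows that, for every game of that
form and all sufficiently large $N$, common belief in rationality leaves these
types exactly the iteratively admissible choices. No lexicographic beliefs are
needed, and counterparts of the three discarded conditions follow as
consequences (Corollary 3.1). Theorem 3.2 shows that, already for $2\times4$
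games, any such sequence must perturb the utilities of types who care about $u$
and must have an unbounded number of types.

Other foundations of iterated admissibility strengthen the notion of belief.
They use assumption \citep{bfk08}, weak assumption \citep{y15}, cautious belief
\citep{cd23}, or an ``all I know'' operator \citep{hp19}. The closest work on
ordinary belief and small payoff uncertainty is \citet{df90}, who follow
\citet{fkl88}. They allow all small perturbations and find that only one round
of weak dominance, followed by iterated strict dominance, is justified.
\citet{wy07} and \citet{ctx22} select among rationalizable choices by
perturbations that are tailored to the game. If tailoring is allowed, it is easy
to exclude the choices that are not iteratively admissible: one introduces
committed types and ranks their probabilities by round of elimination, in the
order used by \citet{s95}. But this presupposes the solution. To our knowledge,
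it has not been shown before that a single sequence of perturbations yields
exactly iterated admissibility in all games of a given form.

Several ingredients of the construction are borrowed. Types who look down on
lower ranks come from cognitive hierarchy models \citep{chc04}, and an
indifferent type of rank zero is used by \citet{l24}. Breaking ties by small
payoff shocks goes back to \citet{h73}, and replacing lexicographic levels by
weights of different magnitudes to \citet{bbd91}. The passage from given beliefs
to a common prior is in the spirit of \citet{lip03}.

Section 2 introduces the models. Section 3 states and proves the results.
Section 4 discusses permissibility and the scope of the characterization.

\section{Models}

\subsection{Complete information model}

Let $G=(C_i)_{i\in I}$ be a finite static game form with $I=\{1,\dots,n\}$ and
$n\ge2$. A \emph{game} on $G$ is a profile $u=(u_i)_{i\in I}$ of functions
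$u_i:C\to\mathbb{R}$, where $C=\prod_iC_i$. The subscript $-i$ denotes a product
over $j\neq i$. For a finite measure $\nu$ we write $|\nu|$ for its mass. If
$\nu$ is a measure on $C_{-i}$, we put $u_i(c_i,\nu)=\sum_a\nu(a)u_i(c_i,a)$. A
choice is \emph{optimal} for $\nu$ iff it maximizes this expression over all of
$C_i$. Throughout,
\[
m=|C|,\qquad K=1+\sum_{i\in I}(|C_i|-1).
\]

\head{Definition 2.1 (Iterated admissibility).}
Let $D_i^0=C_i$. A choice $c_i\in D_i^k$ belongs to $D_i^{k+1}$ iff no
$\sigma\in\Delta(D_i^k)$ satisfies $u_i(\sigma,a)\ge u_i(c_i,a)$ for all
$a\in D^k_{-i}$ with at least one strict inequality. The choices in
$D_i^\infty=\bigcap_kD_i^k$ are \emph{iteratively admissible}.
\medskip

These sets are nonempty, and each round removes a choice until the procedure
stops. Hence $D^{K-1}=D^\infty$ in every game on $G$. By
\citet[Chapter 7]{p12}, a choice in a finite 2-person game lies in $D_i^\infty$
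if and only if it is optimal for a cautious type that expresses common
assumption of rationality in some finite lexicographic model with complete
information. We therefore work directly with $D^\infty$.

The next notion measures how fine a frame has to be for a given game.

\head{Definition 2.2 (Regularity).}
Let $N\ge2$ be an integer. A game $u$ is \emph{$N$-regular} iff the following
hold for all $i\in I$ and $k\ge0$.
\begin{itemize}
\item[(R1)] Any two values of $u_i$ differ by at most $N$.
\item[(R2)] For each $c_i\in D_i^k\setminus D_i^{k+1}$ there is
$\sigma\in\Delta(C_i)$ such that $u_i(\sigma,a)-u_i(c_i,a)$ is nonnegative for
all $a\in D_{-i}^k$ and is at least $1/N$ for some $a\in D_{-i}^k$.
\item[(R3)] Each $c_i\in D_i^{k+1}$ is optimal for some
$\mu\in\Delta(D_{-i}^k)$ with $\mu(a)\ge1/N$ for all $a\in D_{-i}^k$.
\end{itemize}

\head{Lemma 2.1 (Every game is regular).}
\begin{itemize}
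\item[(a)] For each $\mu\in\Delta(D_{-i}^k)$, some choice in $D_i^k$ is optimal
for $\mu$.
\item[(b)] Every game is $N$-regular for all sufficiently large $N$.
\item[(c)] A game with integer payoffs of absolute value at most $H$, where
$H\ge1$, is $N$-regular for all $N\ge m\cdot m!\,(2H)^m$.
\end{itemize}
\prf (a) The case $k=0$ is trivial. Assume the claim for $k$, and let
$\mu\in\Delta(D_{-i}^{k+1})$. The set $O$ of choices in $D_i^k$ that are optimal
for $\mu$ is nonempty. Take $c_i\in O$ maximizing
$\sum_{a\in D_{-i}^k}u_i(c_i,a)$. A mixture in $\Delta(D_i^k)$ weakly dominating
$c_i$ on $D^k_{-i}$ would be optimal for $\mu$, hence supported on $O$, and
would have a larger sum. This is impossible, so $c_i\in D_i^{k+1}$.

(b) Lemma 4 of \citet{p84} states that a choice is not weakly dominated by a
mixture if and only if it is a best reply to some full-support distribution on
the opponents' profiles. So each $c_i\in D_i^{k+1}$ is best within $D_i^k$
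against some $\mu$ with support $D_{-i}^k$. By (a), it is optimal for $\mu$.
Since the procedure stops, (R1)--(R3) involve only finitely many positive
numbers, and they hold for large $N$.

(c) Condition (R1) is clear. For (R3), consider the system
\[
y(a)\ge1\quad(a\in D_{-i}^k),\qquad
\sum_{a\in D_{-i}^k}y(a)\bigl(u_i(c_i,a)-u_i(c_i',a)\bigr)\ge0
\quad(c_i'\in C_i).
\]
For (R2), let $a^*$ be a profile at which the domination is strict, and consider
\[
y(c_i')\ge0\quad(c_i'\in C_i),\qquad
\sum_{c_i'}y(c_i')\bigl(u_i(c_i',a)-u_i(c_i,a)\bigr)\ge\mathbf{1}[a=a^*]
\quad(a\in D_{-i}^k).
\]
Each system is feasible by scaling. Its solution set lies in a nonnegative
orthant of dimension at most $m$ and so has a vertex. By Cramer's rule, the
coordinates of a vertex are at most $m!\,(2H)^m$. Their sum is positive and at
most $N$. Dividing the vertex by this sum gives $\mu$ or $\sigma$.\eop

\subsection{Incomplete information model}

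We use the model of \citet{l18}, written for $n$ players.

\head{Definition 2.3 (Epistemic model with incomplete information).}
A \emph{finite model} for $G$ is a tuple $M=(\Theta_i,w_i,\beta_i)_{i\in I}$.
Here $\Theta_i$ is a finite set of types. Type $\theta_i$ has a utility function
$w_i(\theta_i):C\to\mathbb{R}$ and a belief $\beta_i(\theta_i)$, which is a
nonempty finite sequence of distributions on $C_{-i}\times\Theta_{-i}$, called
its \emph{levels}. The model is \emph{ordinary} iff every belief has one level.
\medskip

A type \emph{deems possible} whatever has positive probability at some level of
its belief. A choice is \emph{rational} for $\theta_i$ iff it lexicographically
maximizes the sequence of expected values of $w_i(\theta_i)$.

\head{Definition 2.4 (Common full belief in rationality).}
A type $\theta_i$ \emph{believes in rationality} iff, in every profile
$(c_j,\theta_j)_{j\ne i}$ that it deems possible, each $c_j$ is rational for
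$\theta_j$. It \emph{expresses common full belief in rationality} iff this holds
for $\theta_i$ and for every type reached from $\theta_i$ by a finite chain of
types each of which deems the next possible.
\medskip

The main obstacle to a characterization by rationality is that a good choice
need not be made by anybody. The following example illustrates this. It also
shows that the support condition of \citet{l18} needs to be read with care.

\head{Example 2.1.} Consider the game
\[
\begin{array}{|c|c|c|c|}\hline
u_1,u_2&\sL&\sM&\sR\\ \hline
\sT&0,1&1,1&0,0\\ \hline
\sB&0,1&0,1&1,0\\ \hline
\end{array}
\]
First $\sR$ is removed and then $\sB$, so $D_1^\infty=\{\sT\}$. Let types
$\theta_1,\theta_2,\theta_2'$ have utility functions $u_1,u_2,0$ respectively,
and beliefs
\begin{align*}
\beta_1(\theta_1)&=\bigl((\sL,\theta_2),\
\tfrac12(\sM,\theta_2')+\tfrac12(\sR,\theta_2')\bigr),\\
\beta_2(\theta_2)=\beta_2(\theta_2')&=
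\bigl(\tfrac12(\sT,\theta_1)+\tfrac12(\sB,\theta_1)\bigr).
\end{align*}
All types are cautious in Liu's sense and believe in rationality. Among the
pairs deemed possible, those with the original utility function come first.
Every choice that can be optimal under $u_j$ is rational for $\theta_j$, and
$\theta_j$ is deemed possible. So Definitions 2.5--2.9 of \citet{l18} are met at
every order.\footnote{We read her condition (nP2), like her Definition 2.8 and
her proof, as referring to pairs that are deemed possible.} Nevertheless $\sB$
is rational for $\theta_1$. Thus it is not enough to require, as the printed
definition does, that the \emph{type} $\theta_2$ be deemed possible. One has to
require this of the \emph{pair} $(\sM,\theta_2)$, which is a direct restriction
on beliefs about choices.
\medskip

We avoid restrictions of that kind by means of the following notion.

\head{Definition 2.5 (Frame).}
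A \emph{frame} for $G$ is a tuple $\cF=(T_i,\lambda_i,b_i,p_i)_{i\in I}$. Here
$T_i$ is a finite set of Harsanyi types, which we call \emph{signals}. Signal
$t_i$ has a coefficient $\lambda_i(t_i)\in\{0,1\}$, a \emph{bonus}
$b_i(t_i):C_i\to\mathbb{R}$, and a belief $p_i(t_i)\in\Delta(T_{-i})$. In the
game $u$ its utility function is
\[
u_i^{t_i}(c)=\lambda_i(t_i)\,u_i(c)+b_i(t_i)(c_i).
\]
A signal is \emph{responsive} iff $\lambda_i(t_i)=1$, and \emph{normal} iff it
is responsive and its bonus is zero. A \emph{common prior} is a distribution
$P$ on $\prod_iT_i$ that gives every signal positive probability and satisfies
$p_i(t_i)=P(\cdot\mid t_i)$.

\head{Definition 2.6 (Model based on a frame).}
A finite model is \emph{based on} $(\cF,u)$ iff each type $\theta_i$ is assigned
a signal $\tau_i(\theta_i)\in T_i$ in such a way that
$w_i(\theta_i)=u_i^{\tau_i(\theta_i)}$ and the first level of
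$\beta_i(\theta_i)$ induces the distribution $p_i(\tau_i(\theta_i))$ on
$T_{-i}$.
\medskip

Fix $\cF$ and $u$, and let $Q$ assign a set $Q(t_j)\subseteq C_j$ to every
signal of every player. A \emph{conjecture of $t_i$ over $Q$} is a distribution
on $C_{-i}\times T_{-i}$ that has marginal $p_i(t_i)$ and under which
$c_j\in Q(t_j)$ for all $j\ne i$ with probability one. The opponents' choices
may be correlated. We call $Q$ \emph{self-supporting} iff, for every $t_i$, each
choice in $Q(t_i)$ is optimal under $u_i^{t_i}$ for some conjecture of $t_i$
over $Q$.

Let $R^0(t_i)=C_i$, and let $R^{h+1}(t_i)$ be the set of choices that are
optimal under $u_i^{t_i}$ for some conjecture of $t_i$ over $R^h$. These sets
are nonempty and decrease in $h$. Their limit $R^\infty$ is self-supporting, and
by induction on $h$ it contains every self-supporting $Q$. This is interim
correlated rationalizability, and the next lemma is standard
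\citep{bs03,dfm07}.

\head{Lemma 2.2 (Common belief in rationality on a frame).}
We have $c_i\in R^\infty(t_i)$ if and only if, in some finite model based on
$(\cF,u)$, $c_i$ is rational for a type with signal $t_i$ that expresses common
full belief in rationality. The model can be taken to be ordinary.
\prf Let $\Theta_i=\{(t_i,c_i):c_i\in R^\infty(t_i)\}$. Give the type
$(t_i,c_i)$ the signal $t_i$. As its belief take a conjecture over $R^\infty$
for which $c_i$ is optimal, reading each pair $(c_j,t_j)$ as the choice $c_j$ of
the type $(t_j,c_j)$. This model is ordinary, $c_i$ is rational for $(t_i,c_i)$,
and all types believe in rationality.

Conversely, in any model based on $(\cF,u)$, a choice that is rational for a
type $\theta_i$ expressing common full belief in rationality lies in
$R^h(\tau_i(\theta_i))$ for every $h$. This is trivial for $h=0$. If it holds
for $h$ and all such types, the first level of $\beta_i(\theta_i)$ induces a
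conjecture over $R^h$. A rational choice is optimal for the first level, so the
claim holds for $h+1$.\eop

\section{Characterization}

In the following theorem the frame is chosen before the game.

\head{Theorem 3.1 (Characterization of iterated admissibility).}
Let $G$ be a finite $n$-person game form with $n\ge2$. For each integer $N\ge2$
there are a frame $\cF_N$ with a common prior $P$ and a profile
$t^*=(t_i^*)_{i\in I}$ of normal signals, depending only on $G$ and $N$, with
the following properties.
\begin{itemize}
\item[(F1)] $P(t^*)\ge1-1/N$, and hence $p_i(t_i^*)(t_{-i}^*)\ge1-1/N$ for each
$i$.
\item[(F2)] The bonus of every responsive signal takes values in $[0,1/N]$.
\item[(F3)] For fixed $G$, the number of signals is bounded by a polynomial in
$N$.
\end{itemize}
In every $N$-regular game $u$ on $G$, a choice $c_i^*$ is iteratively admissible
if and only if there are a finite model based on $(\cF_N,u)$ and a type
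$\theta_i^*$ with signal $t_i^*$, and thus with $w_i(\theta_i^*)=u_i$, such that
\begin{itemize}
\item[(a)] $c_i^*$ is rational for $\theta_i^*$, and
\item[(b)] $\theta_i^*$ expresses common full belief in rationality.
\end{itemize}
The model can be taken to be ordinary. Moreover, in every such game,
\begin{equation}\label{eq:sandwich}
D_i^{h}\subseteq R^h(t_i^*)\subseteq D_i^{h-1}\qquad\text{for all }h\ge1.
\end{equation}

By Lemma 2.1, the theorem applies to any given game for all sufficiently large
$N$. For fixed $G$, one frame of size polynomial in $H$ serves all games with
integer payoffs bounded by $H$.

The frame has two kinds of signals, arranged in ranks. \emph{Tilted} signals
have a small strict preference among their own choices, and their beliefs about
lower ranks run through a fine grid. Whatever the regular game, each choice in
$D_i^k$ will be the only rationalizable choice of some tilted signal of rank
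$k$. This forces higher ranks to take it into account. \emph{Plain} signals have
no bonus. They retain all the choices in $D_i^k$, which lets higher ranks form
exactly the beliefs that their own admissible choices require. We construct the
frame in three steps. Put
\[
E=N(mK+1),\qquad U=(E+1)m.
\]

\head{Step 1 (Labels).}
Let $S_i^0$ be the set of bijections $r:C_i\to\{1,\dots,|C_i|\}$, and let
$W_0=0$. Given $S^k=\prod_iS_i^k$ and $W_k$, where $0\le k\le K-1$, define
\[
A_k=2N^2(W_k+U+2),\qquad B_k=3NA_k|S^k|,\qquad W_{k+1}=W_k+B_k.
\]
Let $Z_i^k$ be the set of integer-valued functions $z$ on $S_{-i}^k$ such that
$z\ge A_k$ everywhere, $\sum_sz(s)=B_k$, and $z(s)>A_k$ for at most $m$ profiles
$s$. This set is nonempty. Let $S_i^{k+1}=S_i^k\times Z_i^k$. Thus a
\emph{label} in $S_i^k$ has the form $(r,z_0,\dots,z_{k-1})$.

\head{Step 2 (Signals).}
Let
\[
W=W_K,\quad J_0=2nm^3(W+1)^m,\quad J=J_0W,\quad
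X=\Bigl\{E+\frac1J,E+\frac2J,\dots,E+1\Bigr\}.
\]
For $0\le k\le K-1$, the tilted signals of player $i$ of \emph{rank} $k$ are the
pairs $(s_i,x)\in S_i^k\times X$. We call $x$ the \emph{scale}. For
$0\le k\le K$, player $i$ also has one plain signal $f_i^k$ of rank $k$. These
signals make up $T_i$, and $t_i^*=f_i^K$. For $s\in S_{-i}^\ell$ we write
$[s,x]$ for the profile $((s_j,x))_{j\ne i}$.

Each signal $t_i$ of rank $k$ receives a \emph{reference measure} $q(t_i)$ on
$T_{-i}$. Its nonzero values are the following, where $\ell<k$ and
$s\in S_{-i}^\ell$.
\begin{itemize}
\item If $t_i=((r,z_0,\dots,z_{k-1}),x)$, then $[s,x]$ has weight $z_\ell(s)$.
\item If $t_i=f_i^k$, then $[s,x]$ has weight $A_\ell/J$ for every $x\in X$, and
$f_{-i}^\ell$ has weight $\Phi_{i\ell}=B_\ell-A_\ell|S_{-i}^\ell|$.
\end{itemize}
In both cases the profiles of rank $\ell$ have total weight $B_\ell$, so
$|q(t_i)|=W_k$.

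\head{Step 3 (Prior and utilities).}
Let $\gamma=1/(4NJ)$ and $\delta=\gamma/(W\sum_i|T_i|)$. The prior $P$ is the
normalization of the measure
\[
\widetilde P(t)=\mathbf{1}[t=t^*]+
\sum_{i\in I}\delta^{\operatorname{rank}(t_i)}\,q(t_i)(t_{-i}).
\]
Every signal has positive probability. Indeed, a signal of positive rank has a
nonzero reference measure, and a signal of rank $0$ occurs in the reference
measure of each opponent's $t_j^*$. Let $p_i(t_i)=P(\cdot\mid t_i)$. For $t_i$
of rank $k\ge1$, this belief is proportional to
\[
\widetilde q(t_i)=\delta^{-k}\widetilde P(t_i,\cdot).
\]
A signal is responsive iff its rank is positive. Plain signals have bonus zero;
in particular, $f_i^0$ is indifferent among all choices. A tilted signal $(r,x)$
of rank $0$ has bonus $r$. A tilted signal $t_i=((r,z_0,\dots,z_{k-1}),x)$ of
rank $k\ge1$ has bonus $x\,r/|\widetilde q(t_i)|$.
\medskip

This defines $\cF_N$ without reference to any game. We record two facts about
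it.

\head{Observation 3.1 (Beliefs).}
If $t_i$ has rank $k$ with $1\le k<K$, then
\[
\widetilde q(t_i)=q(t_i)+e(t_i),
\]
where $e(t_i)\ge0$ has mass at most $\gamma$ and is carried by profiles that
contain a signal of rank above $k$. Further, $\widetilde q(t_i^*)$ equals
$q(t_i^*)$ plus the weight $\delta^{-K}$ on $t_{-i}^*$; we put $e(t_i^*)=0$.
\prf The term of a player $j\ne i$ in $\widetilde P(t)$ vanishes unless $t_j$
has higher rank than $t_i$. These terms contribute at most
$\delta^{-k}\delta^{k+1}W\sum_j|T_j|=\gamma$ to $\widetilde q(t_i)$, and nothing
if $k=K$.\eop

\head{Observation 3.2 (Size of the perturbation).}
$\cF_N$ satisfies (F1)--(F3).
\prf The sum in the definition of $\widetilde P$ has total mass at most
$\delta W\sum_i|T_i|=\gamma$. So $P(t^*)\ge1/(1+\gamma)\ge1-1/N$. For a
responsive tilted signal we have $0\le x\,r\le U$ and
$|\widetilde q(t_i)|\ge B_0\ge NU$, which gives (F2). Finally,
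$|Z_i^k|\le(|S^k|(B_k+1))^m$. By induction on $k$, the numbers $|S^k|$, $A_k$,
$B_k$ and $W_{k+1}$ are bounded by polynomials in $N$ that depend only on $G$.
The same then holds for $J$, and (F3) follows.\eop

For a signal $t_i$ of positive rank we multiply conjectures by
$|\widetilde q(t_i)|$, so that their marginal on $T_{-i}$ is
$\widetilde q(t_i)$. We call them \emph{scaled}. If a scaled conjecture has
marginal $\nu$ on $C_{-i}$, the optimal choices of $t_i$ are those that maximize
the \emph{score}
\[
u_i(c_i,\nu)+x\,r(c_i)\quad\text{if $t_i$ is tilted},\qquad
u_i(c_i,\nu)\quad\text{if $t_i$ is plain}.
\]

\head{Example 3.1.}
Take the game of Example 2.1. By (F2), no responsive signal of player 2 chooses
$\sR$. A tilted signal of rank $1$ with $r(\sM)>r(\sL)$ must choose $\sM$. So a
scaled conjecture of $t_1^*$ over $R^1$ gives $\sR$ weight at most $W_1$ and
gives $\sM$ weight at least $A_1>W_1$. Hence $R^2(t_1^*)=\{\sT\}$. The pair that
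was missing in Example 2.1 is now supplied by rationality.
\medskip

For Lemmas 3.1--3.3, fix an $N$-regular game $u$. A tilted signal may happen to
be nearly indifferent in this game, and then the beliefs of higher ranks about
choices are not pinned down. The scales were introduced to make this rare. Call
$x\in X$ \emph{clean} iff
\begin{equation}\label{eq:clean}
\bigl|u_i(c_i,\nu^0)-u_i(c_i',\nu^0)+xd\bigr|\ge\frac1{2J}
\end{equation}
for all $i$, all $c_i\neq c_i'$ in $C_i$, all integers $d$ with $1\le|d|\le m$,
and all $\nu^0:C_{-i}\to\{0,1,\dots,W\}$. A signal is \emph{clean} iff it is
plain or its scale is clean.

\head{Lemma 3.1 (Most scales are clean).}
At least half of the scales are clean. The reference measure of a clean signal
gives total weight at most $1$ to profiles that contain a signal that is not
clean.
\prf There are at most $J_0$ tuples $(i,c_i,c_i',d,\nu^0)$. For each of them,
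\eqref{eq:clean} fails on an open interval of length at most $1/J$, and such an
interval contains at most one point of $X$. So the fraction of scales that are
not clean is at most $J_0/J=1/W\le1/2$. A plain signal gives these scales weight
at most $\frac1W\sum_{\ell<K}A_\ell|S_{-i}^\ell|\le1$. The reference measure of
a tilted signal uses only its own scale.\eop

\head{Lemma 3.2 (Rationality $\rightarrow$ admissibility).}
Statement (a) holds for $0\le k\le K$, and (b)--(d) hold for $0\le k\le K-1$.
\begin{itemize}
\item[(a)] If $t_i$ is clean and has rank at least $k$, then
$R^{k+1}(t_i)\subseteq D_i^k$.
\item[(b)] If $t_i$ is clean, tilted and of rank $k$, then $R^{k+1}(t_i)$ is a
singleton.
\item[(c)] For each clean $x$ and each $c_i\in D_i^k$ there is $s_i\in S_i^k$
with $R^{k+1}((s_i,x))=\{c_i\}$.
\item[(d)] Let $t_i$ be clean and of rank above $k$, and take a scaled
conjecture of $t_i$ over $R^{k+1}$. For each $a\in D_{-i}^k$, the event that the
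opponents choose $a$ and all have tilted signals of rank $k$ has weight at least
$A_k/2$. The event that their choice profile lies outside $D_{-i}^k$, or that
one of them has rank below $k$, has weight at most $W_k+2$.
\end{itemize}
\prf We use induction on $k$, for all players at once, and write (a$_k$) and so
on. Statement (a$_0$) is trivial. A tilted signal of rank $0$ chooses the
maximizer of its $r$, which gives (b$_0$) and (c$_0$). Let $k\le K-1$, and
assume (a), (b) and (c) for all indices up to $k$. We prove (d$_k$) and
(a$_{k+1}$), and, if $k+1\le K-1$, also (b$_{k+1}$) and (c$_{k+1}$).

\smallskip\noindent\emph{Proof of} (d$_k$).
Let $a\in D_{-i}^k$. By (c$_k$), for each clean $x$ there is $s\in S_{-i}^k$
such that $[s,x]$ must choose $a$. If $t_i$ is tilted, the profile of this kind
with its own scale has weight at least $A_k$. If $t_i$ is plain, each clean
scale contributes $A_k/J$, and the total is at least $A_k/2$ by Lemma 3.1.

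By (a$_k$), the second event occurs only at profiles containing a signal that
has rank below $k$ or is not clean. In $q(t_i)$ these have weight at most
$W_k+1$. The profile $t_{-i}^*$ is not among them, and $|e(t_i)|\le1$.

\smallskip\noindent\emph{Proof of} (a$_{k+1}$).
Let $t_i$ be clean and of rank above $k$, and let $c_i\in R^{k+2}(t_i)$. By
(a$_k$), $c_i\in D_i^k$. Suppose that $c_i\notin D_i^{k+1}$, and take $\sigma$
from (R2). Consider any scaled conjecture over $R^{k+1}$. On $D_{-i}^k$ the
mixture $\sigma$ never loses against $c_i$, and it gains at least $1/N$ at a
profile of weight at least $A_k/2$. Outside $D_{-i}^k$ it loses at most $N$, on
a set of weight at most $W_k+2$. It loses at most $U$ in the bonus term. So the
expected score of $\sigma$ exceeds the score of $c_i$ by at least
\[
\frac{A_k}{2N}-N(W_k+2)-U=(N-1)U>0.
\]
This contradicts $c_i\in R^{k+2}(t_i)$.

\smallskip\noindent\emph{Proof of} (b$_{k+1}$).
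Let $t_i$ be tilted, of rank $k+1$, and with a clean scale $x$. By
(b$_0$)--(b$_k$), every signal occurring in $q(t_i)$ has exactly one choice in
$R^{k+1}$. So every scaled conjecture of $t_i$ over $R^{k+1}$ has a marginal on
$C_{-i}$ of the form
\begin{equation}\label{eq:nu}
\nu=\nu^0+\nu',\qquad\nu'\ge0,\quad|\nu'|\le\gamma,
\end{equation}
where $\nu^0$ is the image of $q(t_i)$ under these unique choices. The measure
$\nu^0$ does not depend on the conjecture and takes values in $\{0,\dots,W\}$.
By \eqref{eq:clean}, the scores of any two choices under $\nu^0$ differ by at
least $1/(2J)$. Adding $\nu'$ changes such a difference by at most
$N\gamma=1/(4J)$. Hence the same choice is uniquely optimal for all these
conjectures.

\smallskip\noindent\emph{Proof of} (c$_{k+1}$).
Fix a clean $x$ and $c_i\in D_i^{k+1}$, and let $\ell\le k$. Since
$c_i\in D_i^{\ell+1}$, (R3) provides $\mu_\ell\in\Delta(D_{-i}^\ell)$ for which
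$c_i$ is optimal. Round the numbers $B_\ell\mu_\ell(a)$, $a\in D_{-i}^\ell$, up
or down to integers $g_\ell(a)$ with sum $B_\ell$. As $\mu_\ell(a)\ge1/N$ and
$B_\ell/N=3A_\ell|S^\ell|$ is an integer, we have
$g_\ell(a)\ge3A_\ell|S^\ell|$.

By (a$_\ell$) and (b$_\ell$), each $[s,x]$ with $s\in S_{-i}^\ell$ has a unique
choice profile in $R^{k+1}$, and this profile lies in $D_{-i}^\ell$. Let
$\eta_\ell(a)$ be the number of $s$ for which it is $a$. By (c$_\ell$), we can
pick one such $s$, say $s^a$, for each $a\in D_{-i}^\ell$. Define
\[
z_\ell(s^a)=A_\ell+g_\ell(a)-A_\ell\,\eta_\ell(a),\qquad
z_\ell(s)=A_\ell\ \text{ for all other }s.
\]
Then $z_\ell\in Z_i^\ell$, and the profiles that choose $a$ have total weight
$g_\ell(a)$.

Take $r\in S_i^0$ with its maximum at $c_i$, and let $s_i=(r,z_0,\dots,z_k)$.
For the signal $(s_i,x)$, equation \eqref{eq:nu} holds with
$\nu^0=\sum_{\ell\le k}g_\ell$. Therefore
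\[
\sum_{a\in C_{-i}}\Bigl|\nu(a)-\sum_{\ell\le k}B_\ell\mu_\ell(a)\Bigr|\le mK+1.
\]
Since $c_i$ is optimal for each $\mu_\ell$, (R1) gives
$u_i(c_i,\nu)-u_i(c_i',\nu)\ge-E$ for every $c_i'\ne c_i$. The bonus term favors
$c_i$ by at least $x>E$. So $R^{k+2}((s_i,x))=\{c_i\}$.\eop

For the opposite inclusion approximation is not enough. A plain signal has no
bonus, and an admissible choice may be optimal for just one belief.

\head{Lemma 3.3 (Admissibility $\rightarrow$ rationality).}
For all $h\ge0$ and $0\le k\le K$,
\[
D_i^{\min(h,k)}\subseteq R^h(f_i^k).
\]
\prf The claim is trivial for $h=0$, and it holds for $k=0$ because $f_i^0$ is
indifferent. Assume it for $h$, and let $k\ge1$ and
$c_i\in D_i^{\min(h+1,k)}$. For $\ell<k$ put $\ell'=\min(h,\ell)$. Then
$c_i\in D_i^{\ell'+1}$. By (R3), $c_i$ is optimal for some
$\mu_\ell\in\Delta(D_{-i}^{\ell'})$ that is at least $1/N$ throughout
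$D_{-i}^{\ell'}$. We build a scaled conjecture of $f_i^k$ over $R^h$ whose
marginal on $C_{-i}$ is a positive combination of the $\mu_\ell$.

First consider the tilted profiles in $q(f_i^k)$ and the profiles in
$e(f_i^k)$. Attach to each of them a choice profile allowed by $R^\infty$, and
hence by $R^h$. For $1\le\ell<k$, let $\rho_\ell$ be the measure on $C_{-i}$
contributed by the clean tilted profiles of rank $\ell$ in $q(f_i^k)$. By Lemma
3.2(a), it is carried by $D_{-i}^\ell\subseteq D_{-i}^{\ell'}$. Let $\rho_0$ be
the contribution of all other profiles considered so far. It is carried by
$D_{-i}^0=C_{-i}$. By Lemma 3.1 and Observation 3.1, for every $\ell<k$,
\[
|\rho_\ell|\le A_\ell|S^\ell|+2\le2A_\ell|S^\ell|,\qquad
\Phi_{i\ell}\ge(3N-1)A_\ell|S^\ell|\ge N|\rho_\ell|.
\]
Consequently
\[
\varphi_\ell=(\Phi_{i\ell}+|\rho_\ell|)\,\mu_\ell-\rho_\ell
\]
is a nonnegative measure on $D_{-i}^{\ell'}$ with mass $\Phi_{i\ell}$.
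Distribute the weight of $f_{-i}^\ell$ over choice profiles according to
$\varphi_\ell$. The inductive hypothesis allows this.

If $k=K$, it remains to distribute the weight of $t_{-i}^*$. We do so in
proportion to $\mu_{K-1}$. This too is allowed, because
$D^{\min(h,K-1)}=D^{\min(h,K)}$.

The resulting marginal on $C_{-i}$ is
$\sum_{\ell<k}(\Phi_{i\ell}+|\rho_\ell|)\mu_\ell$, plus $\delta^{-K}\mu_{K-1}$
if $k=K$. The signal $f_i^k$ has utility $u_i$, and $c_i$ is optimal for each
term. Hence $c_i\in R^{h+1}(f_i^k)$.\eop

\head{Proof of Theorem 3.1.}
Properties (F1)--(F3) are Observation 3.2. Let $u$ be $N$-regular, and recall
that $D^k=D^\infty$ for all $k\ge K-1$.

\textbf{(Only-if)} Lemma 3.3 with $k=K$ gives $D_i^h\subseteq R^h(t_i^*)$ for
all $h$. So an iteratively admissible $c_i^*$ lies in $R^\infty(t_i^*)$, and
Lemma 2.2 provides an ordinary model with a type satisfying (a) and (b).

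\textbf{(If)} The signal $t_i^*$ is clean and has rank $K$. Lemma 3.2(a) gives
$R^h(t_i^*)\subseteq D_i^{h-1}$ for $1\le h\le K$, and for $h>K$ we have
$R^h(t_i^*)\subseteq R^K(t_i^*)\subseteq D_i^{K-1}=D_i^{h-1}$. This completes
\eqref{eq:sandwich}. If (a) and (b) hold, then $c_i^*\in R^\infty(t_i^*)$ by
Lemma 2.2, and hence $c_i^*\in D_i^\infty$.\eop

The conditions that we did not impose now return as conclusions, with finite
odds in place of lexicographic priority.

\head{Corollary 3.1 (Caution, support and priority).}
Let $u$ be $N$-regular. In a finite model based on $(\cF_N,u)$, let a type with
signal $t_i^*$ express common full belief in rationality, and let $\pi$ be the
first level of its belief. Let $0\le k\le K-1$ and $a\in D_{-i}^k$. Under $\pi$,
the event that the opponents choose $a$ and all have rank $k$ has positive
probability. It is at least $N^2$ times as likely as the event that they choose
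outside $D_{-i}^k$ or that one of them has rank below $k$.
\prf By Lemma 2.2, $\pi$ induces a conjecture over $R^\infty$. Apply Lemma
3.2(d), and note that $A_k/2\ge N^2(W_k+2)$.\eop

For $k=0$ the corollary says that no choice profile is excluded. For $k\ge1$ it
says that every choice in $D_j^k$ is paired with a type for which it is rational
and whose utility is within $1/N$ of $u_j$, and that such pairs have priority.

We next show that the main features of the construction cannot be dropped. Let
$G_0$ be the game form with $C_1=\{\sT,\sB\}$ and $C_2=\{\sL,\sR,\sM,\sZ\}$.

\head{Theorem 3.2 (What a game-independent frame must contain).}
Let $H\ge2$ be an integer, and let $\cF$ be a frame for $G_0$, with or without a
common prior. Suppose that some signal $t_1^*$ satisfies
$R^\infty(t_1^*)=D_1^\infty$ in every game with integer payoffs of absolute
value at most $H$. Then the following hold.
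\begin{itemize}
\item[(a)] $|T_1|+|T_2|\ge\log_{15}(H/2)$.
\item[(b)] Some responsive signal of player 2 has a nonconstant bonus.
\item[(c)] If, for each responsive signal of player 2, any two values of the
bonus differ by less than $1$, then these signals hold at least $(H-1)/2$
different beliefs $p_2(t_2)$.
\end{itemize}
\prf For $y,y'\in\{0,\dots,H\}$, let $\Gamma(y,y')$ be the game
\[
\begin{array}{|c|c|c|c|c|}\hline
u_1,u_2&\sL&\sR&\sM&\sZ\\ \hline
\sT&0,\ H-y&0,\ y'-H&1,\ -1&0,\ -2\\ \hline
\sB&0,\ -y&0,\ y'&0,\ -1&1,\ -2\\ \hline
\end{array}
\]
In the first round $\sT$ and $\sB$ survive and $\sZ$ is removed. If $y=y'$, then
$\sM$ is removed as well, since $\frac12\sL+\frac12\sR$ yields $0$. From then on
$\sT$ and $\sB$ are equivalent, so $\sB\in D_1^\infty$. If $y\ge y'+2$, then
$\sM$ is optimal when $\sT$ has probability $(y+y')/(2H)\in(0,1)$. So $\sM$
survives the first round and $\sB\notin D_1^\infty$. Write $Q^y$ for $R^\infty$
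in $\Gamma(y,y)$. By hypothesis, $\sB\in Q^y(t_1^*)$.

(a) Suppose that $Q^y=Q^{y'}=Q$ with $y\ge y'+2$. Passing from $\Gamma(y,y)$ to
$\Gamma(y,y')$ only lowers player 2's payoff from $\sR$. Passing from
$\Gamma(y',y')$ to $\Gamma(y,y')$ only lowers his payoff from $\sL$. So in
$\Gamma(y,y')$ each choice in $Q$ other than $\sR$ remains optimal for the
conjecture used in $\Gamma(y,y)$, and $\sR$ remains optimal for the conjecture
used in $\Gamma(y',y')$. Thus $Q$ is self-supporting in $\Gamma(y,y')$, and
$\sB\in R^\infty(t_1^*)$ in that game. This contradicts the hypothesis. Hence
the families $Q^y$ with $y$ even are distinct. There are more than $H/2$ of
them, and there are at most $15^{|T_1|+|T_2|}$ families of nonempty sets.

(b) and (c). If the assumption of (c) fails, (b) is immediate. So suppose that
it holds, and let $Q=Q^0$. In $\Gamma(0,0)$ the choice $\sL$ yields at least
$0$, so $Q(t_2)\subseteq\{\sL,\sR\}$ for every responsive $t_2$. Select one
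choice from each $Q(t_1)$. This determines a conjecture for every $t_2$. Let
$\xi(t_2)$ be $H$ times the probability of $\sT$ under it. The number $\xi(t_2)$
depends only on $p_2(t_2)$.

Let $1\le y\le H-1$. We claim that in $\Gamma(y+1,y-1)$ there is a responsive
$t_2$ for which neither $\sL$ nor $\sR$ is optimal under this conjecture.
Otherwise, for each responsive $t_2$, replace $Q(t_2)$ by a single optimal
choice from $\{\sL,\sR\}$, and leave the other sets unchanged. The utilities of
player 2's other signals do not depend on the game. The utilities of player 1's
signals are the same as in $\Gamma(0,0)$ and do not distinguish $\sL$ from
$\sR$. So the new family is self-supporting in $\Gamma(y+1,y-1)$. It allows
$\sB$ at $t_1^*$, a contradiction.

Take $t_2$ as in the claim. Without the bonus, the better of $\sL$ and $\sR$
yields $|\xi(t_2)-y|-1$, while $\sM$ yields $-1$. Even with the bonus, $\sZ$ is
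worse than $\sM$, so $\sM$ is the only optimal choice. Hence the bonus of $\sM$
exceeds that of $\sL$ or $\sR$ by more than $|\xi(t_2)-y|$. This proves (b), and
it shows that $|\xi(t_2)-y|<1$. Each value of $\xi$ satisfies this inequality
for at most two integers $y$, which proves (c).\eop

By (a), no finite frame serves all games on $G_0$. By (b), it is not enough to
let each signal either have the original utility function or ignore the game. By
(c), a frame with small bonuses cannot have independent signals once $H\ge4$.
Together with Theorem 3.1, (c) also places the least size of such a frame for
$G_0$ between $(H-1)/2$ and a fixed power of $H$.

\section{Concluding Remarks}

\citet{l18} compares her conditions with those that characterize
permissibility. In our setting the two concepts differ only in the number of
ranks. Carry out the construction with an integer $\kappa$, $1\le\kappa\le K$,
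in place of $K$. Let $Y$ be the set of profiles that survive $\kappa$ rounds of
weak dominance followed by iterated strict dominance. Equivalently, $Y$ is the
largest product subset of $D^\kappa$ in which each choice is best within
$D_i^\kappa$, and hence optimal by Lemma 2.1(a), for a belief on the opponents'
part of the set. Then $R^\infty(t_i^*)=Y_i$ for each fixed game and all
sufficiently large $N$.

To see this, note that the proof of Lemma 3.2 is unchanged, so
$R^\infty(t_i^*)\subseteq D_i^\kappa$. By (F1), each choice in $R^\infty(t_i^*)$
is optimal for a belief that gives probability at least $1-1/N$ to
$\prod_{j\ne i}R^\infty(t_j^*)$. There are finitely many choices and product
sets, so by compactness this probability can be taken to be $1$ when $N$ is
large. Thus $R^\infty(t_i^*)\subseteq Y_i$. Conversely, Lemma 3.3 is unchanged
for ranks below $\kappa$. Its inductive step gives $Y_i\subseteq R^h(t_i^*)$ for
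all $h$ if the weight of $t_{-i}^*$ is distributed according to a belief on
$Y_{-i}$ for which the given choice is optimal. For $\kappa=1$ we obtain the
procedure of \citet{df90}, which is permissibility \citep{b92}. Each further
rank adds one round of weak dominance.

Theorem 3.1 does not say that iterated admissibility is robust to all small
payoff uncertainty. By \citet{df90}, it is not. It says that one sequence of
perturbations, which can be specified in advance of the payoffs, produces
exactly iterated admissibility from common belief in rationality. The index from
which the sequence works depends on the game, and Theorem 3.2(a) shows that this
cannot be avoided in general. The degree of the polynomial in (F3) grows quickly
with the game form, and we have not determined the best possible degree.

\end{document}
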